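# Half a fragmentation per bin: tight bounds for Bin Packing with Item Fragmentation and little spare capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** In Bin Packing with Item Fragmentation, items may be split among bins within a budget of $F$ fragmentations. Casazza's exact algorithm for bins of variable cost and size relies on a linear program over chains of bins. We ask how many fragmentations are needed to turn a solution of this program on $m$ bins into a packing, when a small fraction $s$ of the largest weight or capacity is granted as spare capacity. We prove that $(m+F)/2+\varepsilon m$ fragmentations suffice once $s$ is a large enough multiple of $m^{-1/70}$, or of $1/m$ if there are $O(m)$ items. The rounding takes randomized polynomial time. The bound is tight: for all $\alpha,\varepsilon>0$ there are instances with identical bins and $O(m)$ items where the program needs no fragmentation, while every packing with $s\le m^{-\alpha}$ needs $(1/2-\varepsilon)m$. With this spare capacity, doing better is NP-hard even when an unfragmented packing exists. If items may be heavier than a bin, both lower bounds extend to every fixed rate $F/m<1$.

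**Keywords** Bin Packing · Item Fragmentation · Column Generation · Integrality Gap · Hardness of Approximation

## 1 Introduction

The *Bin Packing Problem (BPP)* asks to distribute weighted items among bins without overloading any of them. In the *BPP with Item Fragmentation (BPPIF)* [12,13] an item may be cut into pieces that go to different bins, and the cuts are limited or charged. Capacity and fragmentations can then be traded for each other. If $m$ bins have enough total capacity, filling them one after another takes at most $m-1$ fragmentations [13]. Deciding whether a given smaller number suffices is NP-hard [3].

Exact algorithms were given by Casazza and Ceselli [5] for identical bins, and by Casazza [4] for the *Variable Cost and Size BPPIF (VCSBF)*. They group the bins that share items into *chains*, and obtain dual bounds from a *Master Problem (MP)* with a variable for each chain. In the experiments of [4] these bounds are nearly exact. We study how far they can be from attainable in the worst case, measuring the distance in fragmentations.

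The closest earlier results concern other parts of the trade-off. With identical bins and no fragmentations the MP is the configuration LP, and Hoberg and Rothvoss [9] round it with $O(\log m)$ additional bins. No constant number is enough, as shown by OpenAI [14] and quantified by Doron-Arad [6] and Ripatti [16], whose bound is $\Omega(\sqrt{\log m/\log\log m})$. These lower bounds concern packings without fragmentation. The asymptotic and dual approximation schemes for the BPPIF [19,20] add capacity of order $\varepsilon m$. The algorithms of LeCun et al. [11] add none, but approximate the number of pieces within a constant factor, which does not improve on $m-1$ fragmentations when there are many items per bin.

We consider the case where the total added capacity is a small fraction $s$ of a single bin, or of the largest item if that is larger. To our knowledge no sharp bound was known there. We obtain these results:

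– with no spare capacity, the MP can be feasible with $F=0$ while $(1-\varepsilon)m$ fragmentations are needed (Observation 1);

– with $s\le m^{-\alpha}$, for any fixed $\alpha>0$, as many as $(1/2-\varepsilon)m$ can still be needed. If the spare capacity is a separate bin, this holds up to a constant $s$ depending on $\varepsilon$ (Theorem 1);

– for $s\le m^{-\alpha}$ it is NP-hard to go below $(1/2-\varepsilon)m$ on instances that have an unfragmented packing, so no polynomial-time bound avoids this loss unless P = NP (Theorem 2);

– every MP solution, with arbitrary bin types and budget $F$, can be rounded with $(m+F)/2+\varepsilon m$ fragmentations. This requires $s\ge Cm^{-1/70}$, or $s\ge C/m$ when the number of items is $O(m)$, for a suitable constant $C$ (Theorem 3).

A vanishing amount of capacity therefore halves the worst case, and the constant $1/2$ persists over a polynomial range of $s$.

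The lower bounds use the convexity argument behind Behrend's construction [2]. The algorithm borrows linear grouping from Fernandez de la Vega and Lueker [8], the gluing of small items from Rothvoss [18], and the nibble from Rödl [17] and Kahn [10]. Its new step is to merge the chains of the MP two by two, and to apply linear grouping to sums of two elements, one from each chain.

Section 2 fixes the model. Section 3 proves the lower bounds, Section 4 gives the matching algorithm, and Section 5 lists what remains open.

## 2 Modeling

An instance has a set $I$ of $n$ items with rational weights $w_i>0$ and a set $B$ of $m$ bins. The bins of type $t\in T$ form the set $B_t$ and have capacity $q_t$ and cost $c_t$. An item cut into $j$ pieces counts for $j-1$ fragmentations.

### 2.1 Chain formulation

A *chain* is a nonempty set of bins together with a set of items whose weight is at most the capacity of those bins. Next-Fit packs a chain of $j$ bins with at most $j-1$ fragmentations. Conversely, linking the bins that share an item splits any packing into chains. Hence, as in [4, Theorem 4], a packing in $m$ bins with at most $f$ fragmentations exists if and only if items and bins can be partitioned into at least $m-f$ chains.

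A column $l$ of the MP consists of vectors $z^l\in\{0,1\}^I$ and $v^l\in\mathbb N_0^T$ with $\sum_i w_iz^l_i\le\sum_t q_tv^l_t$ and $1\le\sum_t v^l_t\le F+1$. The MP minimizes $\sum_l\sum_t c_tv^l_ty^l$ over $y\ge0$ subject to

$$\sum_l z^l_iy^l\ge1\quad\forall i\in I,\qquad \sum_l v^l_ty^l\le|B_t|\quad\forall t\in T,\qquad \sum_l\Big(\sum_t v^l_t-1\Big)y^l\le F. \tag{1}$$

We ask how many fragmentations are needed when (1) is feasible. The link with cost is as follows. The first branching rule of [4] makes every $\sum_l v^l_ty^l$ an integer. At that point we may shrink each $B_t$ to that many bins, and any packing in $B$ costs at most the value of $y$.

### 2.2 Spare capacity

Let $M$ be the largest weight or capacity in the instance. We add to $B$ one *spare bin* of capacity zero. Granting *spare capacity $s$* means increasing the capacities of these $m+1$ bins by nonnegative amounts that sum to $sM$, at no cost. This covers both a small extra bin and a slight enlargement of all bins. Unless stated otherwise, our bounds hold for every distribution of the spare capacity.

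## 3 Lower bounds

We build a small structure with few disjoint exact fits. We then replicate it so that mixing copies in one bin wastes capacity.

### 3.1 Gadgets

A *gadget* consists of $h$ *heads* and $kh$ *tails*. Each of these elements has an integer value $p_i$, and the values sum to zero. We let $P\ge1$ be an integer bound on all $|p_i|$. A *block* is a set of one head and $k$ tails of total value zero, and $\nu$ is the largest number of disjoint blocks. The gadget is *perfect* if $\nu=h$. It is *fractionally perfect* if the blocks have nonnegative weights that cover each element exactly once.

**Lemma 1** *Let $h\ge3$. The edges of the complete graph $K_{2h}$ can be given integer values so that the edge sets of value zero are exactly the empty set, the stars, and the complements of these. Here a star is the set of all edges at a vertex.*

*Proof* Consider the rational space of edge values that sum to zero on every star. If the incidence vector of an edge set is not spanned by the stars, its value vanishes only on a proper subspace. Choose an integer point outside these finitely many subspaces.

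A set of value zero then has an incidence vector of the form $(a_u+a_v)_{uv}$. Comparing two edges at a third vertex gives $a_u-a_v\in\{0,\pm1\}$, so $a$ takes at most two values, which differ by one. They cannot both occur twice, since two entries of the incidence vector would then differ by two. So $a$ is constant, or constant except at one vertex, and the set is one of those listed. All listed sets have value zero, since the stars cover each edge twice. □

Take these edges as tails and add $h$ heads of value zero, with $k=2h-1$. The blocks of this *star gadget* consist of a star and a head. Any two stars meet, so $\nu=1$. Weight $1/(2h)$ on every block shows that the gadget is fractionally perfect.

**Observation 1** *For every $h\ge3$ there are arbitrarily large instances with identical bins and $n=(2h-1)m$ where (1) is feasible with $F=0$, and every packing without spare capacity has at least $(1-2/h)m$ fragmentations.*

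*Proof* Take $r$ disjoint copies of $K_{2h}$ and $m=rh$ unit bins, and let $k=2h-1$. Scale the values of Lemma 1 in the different copies by rapidly decreasing factors, so that a set has value zero only if it does in each copy, and so that $\sum_i|p_i|<1/k$. Edge $i$ is an item of weight $1/k+p_i$. The stars with weight $1/2$ satisfy (1).

The total weight is $m$, so every chain of a packing is full. The value of its items is therefore a multiple of $1/k$, and hence zero. By Lemma 1 each copy meets at most two chains, so there are at most $2r$ chains. □

### 3.2 Replicating a gadget

We use the following encoding. Suppose the $j$-th coordinate of an integer vector is at most $b_j$ in absolute value. Its *code* is the sum of its coordinates multiplied by the place values $\prod_{i<j}(b_i+1)$. The code is linear. Within the given bounds it vanishes only on the zero vector, and its absolute value is at most $\prod_j(b_j+1)-1$.

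**Lemma 2** *Given a gadget and integers $D\ge1$ and $\rho\ge2$, there is an instance with $m=h\rho^D$ bins of one capacity $q$ and $(k+1)m$ items of weight at most $q$ such that:*

*(i) if the gadget is fractionally perfect then (1) is feasible with $F=0$, and if it is perfect then an unfragmented packing in $B$ exists;*

*(ii) every packing with spare capacity $s$ has at least $\frac12(1-\nu/h)m-sq$ fragmentations;*

*(iii) the weights and $q$ are integers, and $q\le cP\rho^{D+2}$, where $c$ depends only on $k$ and $D$.*

*For $D=1$ there is also a variant with rational weights and $q\le cP\rho$. It satisfies (i), and it satisfies (ii) when all the spare capacity is in the spare bin.*

*Proof* Let $\lambda_i=1$ for tails and $\lambda_i=-k$ for heads. For each element $i$ and each $x\in\{0,\dots,\rho-1\}^D$, create an item $(i,x)$ with vector

$$\big(p_i,\ \lambda_ix,\ \lambda_i\|x\|^2\big)\in\mathbb Z^{D+2}.$$

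For one item, or for a sum of one head and $k$ tails, the three kinds of coordinates are bounded by $(k+1)P$, $k\rho$ and $kD\rho^2$. Encode with these bounds. The codes have absolute value at most $U-1$, for an integer $U=O_{k,D}(P\rho^{D+2})$.

Let $H=4kU$ and $q=(4k+1)H$. The weight of an item is its code plus a *base*, which is $2H$ for a tail and $(2k+1)H$ for a head.

In the variant, leave the last coordinate out of the code, so that $U=O_k(P\rho)$, and add $\lambda_ix^2/(4k\rho^2)$ to the weight. In both versions each weight differs from its base by less than $U$, and the total weight is $mq$. A block within one copy $x$ weighs exactly $q$, which gives (i).

We claim that every set of items with weight in $(q-\frac12,q]$ is such a block. The set has at most $2k$ items, because $(2k+1)(2H-U)>q$. Its total base is thus a multiple of $H$ within $H/2$ of its weight, and so equals $q$. It follows that the set has one head, say in copy $z$, and $k$ tails, say in copies $x_1,\dots,x_k$.

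The extra terms of the variant sum to at most $1/4$ in absolute value on this set. Its total code, being an integer, is therefore zero. Hence its values $p_i$ sum to zero and $\sum_jx_j=kz$. Moreover

$$\sum_j\|x_j-z\|^2=\sum_j\|x_j\|^2-k\|z\|^2\le0.$$

In the first version the inequality holds because the last coordinate sums to zero. In the variant it holds because the weight is at most $q$. So all $x_j$ equal $z$, and the claim follows.

Consider a packing with $f$ fragmentations. An item in $j\ge2$ pieces touches at most $2(j-1)$ bins, so at least $m-2f$ bins of $B$ contain only whole items. At most $\nu\rho^D$ of them hold a block within one copy. Each of the others has load at most $q-\frac12$ or more than $q$.

The total load above $q$ is at most $sq$. Since the items weigh $mq$, the total shortfall below $q$ in $B$ is also at most $sq$. In the first version the loads in question are integers, so there are at most $2sq$ such bins. In the variant no load in $B$ exceeds $q$, and the same bound holds. Thus $m-2f\le\nu\rho^D+2sq$. □

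**Theorem 1** *Let $\varepsilon,\alpha>0$. In each of the following cases there are arbitrarily large instances with identical bins and $n=O_\varepsilon(m)$ items, none heavier than a bin, where (1) is feasible with $F=0$ and every packing has at least $(1/2-\varepsilon)m$ fragmentations:*

*(a) the spare capacity is at most $m^{-\alpha}$ and is distributed in any way;*

*(b) the spare capacity is at most a constant $s_0(\varepsilon)>0$ and is all in the spare bin.*

*In case (a) the weights and the capacity are integers bounded by $m^{1+\alpha}$.*

*Proof* Apply Lemma 2 to the star gadget with $h=\max\{3,\lceil1/\varepsilon\rceil\}$, and let $\rho$ grow. It suffices to have $sq\le\varepsilon m/2$. For (a) take $D=\lceil3/\alpha\rceil$, so that $q=O(m^{1+2\alpha/3})$. For (b) take the variant and $s_0=\varepsilon/(2cP)$. □

In case (a) the pseudo-polynomial pricing of [4] runs in polynomial time. In both cases the MP solution uses an integer number of bins, so branching on that number does not cut it off.

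### 3.3 Computational complexity

We rely on the hardness of bounded-degree Label Cover, which follows from the PCP theorem [1] and parallel repetition [15], as in [7]. For every $\varepsilon>0$ there are an integer $d$ and a finite set $\Sigma$ for which the following problem is NP-hard. We are given a simple bipartite graph $(V,E)$ of maximum degree at most $d$, and for each edge $e$ a nonempty set $A_e$ of accepted labelings of its two endpoints by $\Sigma$. We must distinguish the case where some labeling of $V$ is accepted by all edges from the case where none is accepted by more than $\varepsilon|E|$ edges.

**Lemma 3** *For every $\varepsilon>0$ there is $k$ such that it is NP-hard to distinguish perfect gadgets from gadgets with $\nu\le\varepsilon h$, even if $P$ is polynomial in $h$.*

*Proof* We first use vectors as values. Each edge $e$ has two heads $e^+$ and $e^-$, so $h=2|E|$. The tails come in *pools*. Each pool has two owners: its *picker*, a head meant to take one of its tails, and its *leaver*, a head meant to take all but one. Each tail carries a vector called its *mark*.

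For every two edges with a common endpoint, fix an order $\ell=(e,e')$ and call that endpoint $v_\ell$. Introduce unit vectors $u_{\ell,\beta}$ for $\beta\in\Sigma$. The pools are as follows.

– Each $\ell=(e,e')$ has two pools, both with one tail of mark $u_{\ell,\beta}$ for every $\beta\in\Sigma$. The first has picker $e^+$ and leaver $e'^+$. The second has picker $e'^-$ and leaver $e^-$.

– Each edge $e$ has a pool with picker $e^-$ and leaver $e^+$. For every $a\in A_e$ it has one tail, of mark
$$\phi_e(a)=\sum_{\ell=(e,\cdot)}u_{\ell,a(v_\ell)}-\sum_{\ell=(\cdot,e)}u_{\ell,a(v_\ell)}.$$

Every head is meant to take at most $k=2d|\Sigma|+|\Sigma|^2$ tails. Bring this number to exactly $k$ with a private pool of tails of mark zero, which the head is meant to take entirely. There are then $kh$ tails.

Give each pool a new unit vector as its *identifier*. The value of a tail is its mark plus the identifier of its pool. The value of a head is minus the sum of two terms: the identifiers of its pools, each multiplied by the number of tails it is meant to take there, and all the marks in the pools of which it is the leaver. The values sum to zero.

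In a block, the identifiers force the head to take the intended number of tails from every pool. In each shared pool it thus *names* one tail, the one it takes as picker or omits as leaver. What remains of the zero-sum condition is that the marks it names as picker and the marks it names as leaver have the same sum. For both $e^+$ and $e^-$ this reads

$$\sum_{\ell=(e,\cdot)}u_{\ell,\beta_\ell}-\sum_{\ell=(\cdot,e)}u_{\ell,\beta_\ell}=\phi_e(a),$$

where $\beta_\ell$ and $a$ index the named tails. It holds exactly when $\beta_\ell=a(v_\ell)$ for all these $\ell$. So the blocks of either head correspond to the labelings in $A_e$. The blocks of two owners are disjoint in their common pool exactly when they name the same tail.

A labeling accepted by all edges therefore gives $h$ disjoint blocks. Conversely, disjoint blocks whose heads have the same sign give accepted labelings that agree at all common endpoints. In the second case of Label Cover we thus have $\nu\le2\varepsilon|E|=\varepsilon h$.

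It remains to turn the vectors into integers. There are $O(|E|)$ coordinates, and any sum of at most $k+1$ values has $\ell_1$-norm at most some constant $g$. Map the $j$-th unit vector to $(1,j,\dots,j^{g-1})$. By the Vandermonde determinant, no nonzero vector with at most $g$ nonzero coordinates is mapped to zero. The images of our sums have constant dimension and polynomially bounded coordinates. Taking codes gives polynomially bounded integers with the same blocks. □

**Theorem 2** *Let $\varepsilon,\alpha>0$. On instances with identical bins and $n=O_\varepsilon(m)$ items, none heavier than a bin, it is strongly NP-hard to distinguish these cases:*

*(a) there is a packing with no fragmentation and no spare capacity;*

*(b) every packing with spare capacity at most $m^{-\alpha}$ has at least $(1/2-\varepsilon)m$ fragmentations.*

*Proof* Apply Lemma 2 to the gadget of Lemma 3, with $D=\lceil3/\alpha\rceil$ and $\rho=\max\{2,\lceil2cP/\varepsilon\rceil\}$. The instance is built in polynomial time and has polynomially bounded integer data. Since $m\ge\rho^D$, we have $m^{-\alpha}q\le cP\rho^{2-\alpha D}m\le\varepsilon m/2$. □

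### 3.4 Positive budgets

**Proposition 1** *Fix a rational $\varphi\in[0,1)$ and allow items of weight up to a constant times the capacity. Then Theorems 1 and 2 hold with a budget $F=(\varphi+o(1))m$ in place of zero, and with $(m+F)/2-\varepsilon m$ in place of $(1/2-\varepsilon)m$.*

*Proof* Take an instance from those theorems with $m'$ bins. Let $F=\lfloor\varphi m'/(1-\varphi)\rfloor$ and $g=\lceil\varphi/(1-\varphi)\rceil$. Add $F$ bins, so that $m=m'+F$. Distribute $F$ weight increments of $q$ among the heads, at most $g$ to each. A block whose head has $j$ increments fits in a chain of $j+1$ bins. So the fractional or integer solution carries over with budget $F$.

The unit $M$ grows by a factor of at most $g+1$. We compensate by starting from $\alpha/2$, or by reducing $s_0$. We may also assume that the added capacity is less than $q/2$.

Every head originally weighs more than $q/2$. A chain carrying $j\ge1$ increments therefore has at least $j+1$ bins of $B$. Remove the increments and $j$ of these bins, moving their added capacity to a remaining bin of the chain. This turns any packing into one of the original instance and saves at least $F$ fragmentations. Hence at least $F+(1/2-\varepsilon)m'\ge(m+F)/2-\varepsilon m$ are needed. □

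## 4 Algorithm

We now show that these bounds are tight. Among $N$ numbers in a bounded interval, neighbors are about $1/N$ apart on average, so replacing each by a smaller neighbor wastes a constant in total. Sums of two numbers are about $1/N^2$ apart, and the same operation on pairs wastes about $1/N$. Merging two independently drawn chains makes enough pairs available, at the price of one fragmentation.

### 4.1 Fractional packings

Scale the instance so that $M=1$. Items and bins are both called *elements*. The *size* of an item is its weight, and the size of a bin is minus its capacity. Let $S$ be the total capacity minus the total weight.

A *pattern* is a nonempty multiset of elements, its *entries*, of total size at most zero. Its *waste* is minus that size. Every pattern contains a bin. A *fractional packing* $y$ gives nonnegative weights to finitely many patterns so that each element has *load* at most one, counting multiplicities. Let $K(y)\le m$ be the total weight and $W(y)$ the weighted sum of the wastes.

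Suppose that patterns have demands of total weight $\mu$ which any of $\lceil\mu\rceil$ given elements can serve. We can assign them with loads at most one by filling the elements one after another. When an element becomes full, we split the current pattern into two copies that share its weight. This adds at most one pattern per element.

**Observation 2** *A solution of (1) with $F<m$ yields, in polynomial time, a fractional packing with $K(y)\ge m-F$ and $W(y)=S$.*

*Proof* Remove excess coverage of the items. Assign the demands for type $t$ to the bins of $B_t$ as just described. Complete the load of each bin with the pattern consisting of that bin alone. All loads are now one, so $W(y)=S$. The left side of the last constraint in (1) is unchanged and equals $m-K(y)$. □

### 4.2 Rounding fractional matchings

A *fractional matching* $g$ of a hypergraph gives nonnegative weights to the edges so that each vertex has load at most one. The *codegree* of two vertices is the weight of the edges containing both. We need a quantitative form of Kahn's theorem [10]. The proof is the usual nibble, and we include it for the error term and the algorithm. We ignore the negligible errors of finite precision.

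**Lemma 4** *Consider a hypergraph on a vertex set $V$ with edges of at most three vertices, and a fractional matching of weight $G$ with codegrees at most $\kappa$. A randomized algorithm, polynomial in $|V|$ and $1/\kappa$, finds a matching of expected size at least $G-O(\kappa^{1/6})|V|$.*

*Proof* Let $\theta=\kappa^{1/6}$. Since $G\le|V|$, we may assume $\theta\le1/10$. Perform $J=\lfloor\theta^{-1}\ln\theta^{-1}\rfloor$ rounds of the following steps.

1. Add auxiliary one-vertex edges so that every load is one.
2. Sample each edge $A$ independently a Poisson number of times, with mean $\theta g(A)$.
3. Add to the matching each non-auxiliary edge that is sampled once and meets no other sampled edge. Delete all vertices of sampled edges.
4. Multiply the weight of each surviving edge $A$ by $e^{\theta(|A|-1)}$.
5. Lower weights until all loads are at most one, and drop the auxiliary edges.

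Codegrees stay at most $\kappa e^{2\theta J}\le\theta^4$. In a round, a vertex survives with probability $e^{-\theta}$. By inclusion–exclusion, a set of $j\le5$ vertices survives with probability between $e^{-\theta j}$ and $e^{-\theta j+10\theta^5}$.

Condition on the survival of a vertex $v$, and let $Z$ be its load after step 4. Then $\mathbb EZ\ge1$ and

$$\mathbb EZ^2\le e^{10\theta^5}\sum_{A,A'\ni v}g(A)g(A')e^{\theta(|A\cap A'|-1)}\le e^{10\theta^5}\big(1+2\theta^4(e^{2\theta}-1)\big)=1+O(\theta^5).$$

Hence $\mathbb E|Z-1|=O(\theta^{5/2})$, and lowering the weights loses $O(\theta^{5/2})|V|$ in expectation.

Let $G_i$ be the expected weight after $i$ rounds. We get $G_{i+1}\ge e^{-\theta}G_i-O(\theta^{5/2})|V|$, and so $G_i\ge e^{-\theta i}G-O(\theta^{3/2})|V|$. Round $i+1$ adds at least $\theta e^{-3\theta}G_i$ edges in expectation. The total is at least

$$e^{-3\theta}(1-e^{-\theta J})G-O(J\theta^{5/2})|V|\ge G-O(\theta)|V|.\qquad\square$$

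### 4.3 Merging patterns in pairs

**Lemma 5** *Let $y$ be a fractional packing on at most $N$ elements of size in $[-1,1]$, whose patterns have at most $L$ entries. Let $b\ge L$ be an integer with $b^5\le N$. A randomized polynomial-time algorithm does the following.*

*(i) It makes at least $K(y)/2-O(LN/b)$ independent draws of two patterns each. Every pattern $X$ is drawn at most $y(X)$ times in expectation.*

*(ii) It realizes all but an expected $O((L/b)^{1/6}N)$ draws. A realized draw receives a nonempty set of elements whose size is at most the total size of its entries. These sets are disjoint, and the decreases in size sum to at most $b^5/N$.*

*Proof* Cut the real line into half-open *cells* of length $\delta=b^5/N^2$. An element is *crowded* if its cell contains the sizes of at least $b^2$ elements, and *isolated* otherwise. Order the elements of each cell by size.

*Drawing.* Delete every pattern containing a crowded element that is among the first $b$ of its cell. There are at most $N/b$ such elements, so we lose weight at most $N/b$. Classify the remaining patterns by their number $u$ of isolated entries, and let $K_u$ be the weight of class $u$. Delete the classes with $K_u<N/b$. The remaining weight is $K'\ge K(y)-(L+2)N/b$.

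Make $\lfloor K'/2\rfloor$ draws. In each, choose class $u$ with probability $K_u/K'$, and choose two patterns of that class independently, in proportion to $y$. This gives (i).

Match the isolated entries of the two patterns by a uniformly random bijection. Each matched pair is a *double slot*, and each crowded entry is a *single slot*. A draw has at most $2L$ slots, of which at most $L$ are double. The expected total number of slots is at most $N$.

Let $\mu_u(a)$ be the load that class $u$ puts on an isolated element $a$. The expected number of double slots equal to the ordered pair $(a,a')$ is at most

$$\pi(a,a')=\sum_{u\ge1}\frac{\mu_u(a)\mu_u(a')}{2uK_u},$$

where the sum is over the remaining classes. Since $K_u\ge N/b$ and $\sum_{a'}\mu_u(a')=uK_u$,

$$\pi(a,a')\le\frac b{2N},\qquad\sum_{a'}\big(\pi(a,a')+\pi(a',a)\big)\le1. \tag{2}$$

*Offers.* To each slot we attach a distribution on possible replacements, which we call its random *offer*. The offer to a single slot $a$ is uniform on the $b$ elements just before $a$ in its cell.

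For double slots, lay the ordered pairs of isolated elements along a line by nondecreasing total size, giving $(a,a')$ an interval of length $\pi(a,a')$. Cut the line into *segments* of length $\tau=2b^4/N$, the last possibly shorter. Place each double slot at a uniform point of the interval of its pair. A segment receives at most $\tau$ slots in expectation.

A segment is *good* if it has a predecessor and the sizes of the pairs in the two segments differ by at most $\delta$. Pair sizes lie in $[-2,2]$, so at most $1+8/\delta\le9/\delta$ segments are not good. They receive at most $9\tau/\delta=18N/b$ slots in expectation, and these slots get no offer. The offer to a slot in a good segment is the pair at a uniform point of the preceding segment.

Every offer lowers the size of its slot by an amount in $[0,\delta]$. Also, an offer contains any given element $a$ with probability at most $1/b$. This is clear for single slots. For a double slot, the partners of $a$ in the preceding segment are isolated and their sizes lie in at most two cells, so there are at most $2b^2$ of them. By (2), the pairs containing $a$ occupy length at most $4b^2\cdot b/(2N)=\tau/b$ in that segment.

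*Matching.* Once the draws and the positions of the slots are fixed, form a hypergraph on the slots and the elements. For each slot and each possible offer, add an edge made of the slot and the offered elements, weighted by the probability of the offer.

The expected total weight of the offers of a pair $(a,a')$ is at most $\pi(a,a')$. We drop the offers of pairs $(a,a)$, which by (2) lose at most $b/2$ in expectation. Slots have load at most one, and codegrees involving a slot are at most $1/b$.

The load of an element has mean at most one. For an isolated element this follows from (2). For a crowded one it holds because each of at most $b$ successors contributes at most $1/b$. The load is a sum of independent contributions in $[0,2L/b]$, one per draw. Its variance is thus at most $2L/b$, and its expected excess over one is at most $\sqrt{2L/b}$.

The codegree of two elements is a sum of independent contributions $Z_i\in[0,\kappa]$, where $\kappa=L/b$. Its excess over $\kappa$ is at most $\kappa^{-1}\sum_{i<j}Z_iZ_j$. Indeed, the inequality $\sum_iZ_i-\kappa\le\kappa^{-1}\sum_{i<j}Z_iZ_j$ is multilinear and holds when all $Z_i\in\{0,\kappa\}$. By (2), the means of these codegrees are at most $b/N$ and sum to at most $N/2$. So their excesses sum to at most $b^2$ in expectation.

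We lower weights to remove all the excesses. The result is a fractional matching with codegrees at most $\kappa$, whose weight falls short of the number of slots by $O(\sqrt{L/b}\,N)$ in expectation. Lemma 4 then matches all but an expected $O((L/b)^{1/6}N)$ slots.

A draw is realized if all its slots are matched, and it receives the elements matched to them. At most $N$ slots are matched, so the sizes decrease by at most $\delta N=b^5/N$ in total. □

### 4.4 Gluing small items

The loss in Lemma 5 is proportional to the number of elements. When there are many items we first reduce their number, by gluing some together and setting others aside in disjoint *stocks*. Besides its entries, a pattern may then have *requests*, at most one per stock, each asking for an arbitrary item of that stock. Its total size must be at most zero however the requests are served, and its waste is the largest that can result.

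**Lemma 6** *Let $y$ be a fractional packing, let $S\ge0$, and let $\eta=2^{-j_0}$ for an integer $j_0\ge16$. In polynomial time we can obtain a fractional packing $y'$ with glued items and requests such that:*

*(i) its entries come from at most $2m/\eta$ elements, all of size in $[-1,1]$ and disjoint from the stocks;*

*(ii) $K(y')\ge(1-O(\eta^{1/8}))K(y)$ and $W(y')\le W(y)+O(\sqrt\eta)$;*

*(iii) if independent draws of two patterns take each $X$ at most $y'(X)$ times in expectation, the stocks can serve all but an expected $O(\eta m)$ of the requests drawn.*

*Proof* Class $j$ consists of the current items of size in $(2^{-j-1},2^{-j}]$. We process the classes $j\ge j_0$ by decreasing $j$.

For class $j$ let $R=2^{\lceil j/2\rceil}$ and $\gamma=2^{-\lfloor j/8\rfloor}$, and multiply all pattern weights by $1-2\gamma$. Sort the class by nondecreasing size and cut it into groups $G_1,G_2,\dots$ of $R$ items, the last possibly smaller. Delete the entries from $G_1$ in every pattern.

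The entries from $G_{i+1}$ are served by $G_i$, as follows. A pattern with $a$ such entries demands $\lfloor a/2\rfloor$ glued pairs, and makes one request if $a$ is odd. If these demands have total weight $\mu$ and the requests have total weight $\lambda$, then $2\mu+\lambda\le(1-2\gamma)R$.

Glue $\lceil\mu\rceil$ disjoint pairs of $G_i$ into new items, which belong to class $j-1$, and assign the demands to them as in Subsection 4.1. This is possible because $\gamma R\ge2$. The rest of $G_i$ is a stock of at least $R-2\mu-2\ge\lambda+\gamma R$ items. The items of the last group are left unused.

No pattern increases in size. The weighted waste grows by at most

$$R\,2^{-j}+R\sum_i\big(\max G_{i+1}-\min G_i\big)\le2R\,2^{-j}=O(2^{-j/2}).$$

Summing over $j$ gives (ii). At the end, all items that appear as entries have size in $(\eta,1]$. The total weight of the items is at most $m$, which gives (i).

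For (iii), the number $Z$ of requests to a stock is a sum of independent variables in $[0,2]$, with mean at most $\lambda\le R$. For $x\ge\gamma R$, Bernstein's inequality gives

$$\Pr(Z\ge\lambda+x)\le\exp\Big(-\frac{x^2}{4R+2x}\Big)\le e^{-\gamma x/6}.$$

So the expected number of unserved requests at this stock is at most $(6/\gamma)e^{-\gamma^2R/6}$. Class $j$ has at most $2^{j+1}m$ stocks, and $\gamma^2R\ge2^{j/4}$. The sum over all $j\ge j_0$ is $O(\eta m)$. □

### 4.5 Completing the packing

**Theorem 3** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Suppose we are given a VCSBF instance, a solution of (1), and any distribution of spare capacity*

$$s\ge C\min\Big\{m^{-1/70},\ \frac{(1+n/m)^{34}}m\Big\}. \tag{3}$$

*Then a packing with at most $(m+F)/2+\varepsilon m$ fragmentations exists and can be found in expected polynomial time.*

*Proof* If $F\ge m$, Next-Fit suffices. Otherwise, by Observation 2 and a rescaling of $\varepsilon<1$, it is enough to prove this claim: under (3), any fractional packing $y$ with $W(y)\le S$ can be rounded with at most $m-K(y)/2+7\varepsilon m$ fragmentations.

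We may assume that $m$ is large in terms of $\varepsilon$. For bounded $m$ and large $C$, some bin receives enough spare capacity to hold all the items.

*Preparation.* If the second term attains the minimum in (3), let $\Lambda=1+n/m$. Otherwise apply Lemma 6 with $\eta$ the power of two in $(m^{-1/35}/2,\,m^{-1/35}]$, and let $\Lambda=2/\eta$. This loses weight at most $\varepsilon m$ and adds waste $O(m^{-1/70})$. In both cases the entries come from at most $N=\Lambda m$ elements.

Delete the patterns with more than $L=\lceil\Lambda/\varepsilon\rceil$ entries, whose weight is at most $N/L\le\varepsilon m$. Call the result $\hat y$.

*Rounding.* Apply Lemma 5 to the entries of $(1-\varepsilon)\hat y$, with $b=\lceil C_1\Lambda^7\rceil$ for a large constant $C_1=C_1(\varepsilon)$. In both cases $b^5/N=O_\varepsilon(\Lambda^{34}/m)$ is at most a constant times the minimum in (3). In particular $b^5\le N$ for large $m$.

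There are at least $K(y)/2-3\varepsilon m$ draws. A draw *fails* if it is not realized or has an unserved request. By Lemmas 5 and 6, at most $\varepsilon^2m$ draws fail in expectation when $C_1$ and $m$ are large.

The expected total waste of the drawn patterns is at most $(1-\varepsilon)W(\hat y)$. By Markov's inequality, it is at most $W(\hat y)$ with probability at least $\varepsilon$. More than $2\varepsilon m$ draws fail with probability at most $\varepsilon/2$. We repeat until the waste is at most $W(\hat y)$ and at most $2\varepsilon m$ draws fail, which takes at most $2/\varepsilon$ trials in expectation.

Each successful draw, with its requests served, is a nonempty set of size at most zero, and hence a chain. We obtain $z\ge K(y)/2-5\varepsilon m$ disjoint chains. Their total waste is at most $S+\omega$, where $\omega$ is a constant, depending on $\varepsilon$, times the minimum in (3).

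*The last chain.* All items and bins together have size $-S$. The elements outside our chains therefore have total size at most $\omega$. Join them with the spare bin and with the $\lceil\varepsilon z\rceil$ chains that received the most spare capacity. This set has spare capacity at least $\varepsilon s$, which is at least $\omega$ for large $C$. So it is a chain.

We have partitioned the items and the $m+1$ bins into $z-\lceil\varepsilon z\rceil+1$ chains. The number of fragmentations is at most $m-z+\lceil\varepsilon z\rceil\le m-K(y)/2+7\varepsilon m$. □

With linearly many items no solution of the MP has to be supplied, and we match Theorem 2 for every $\alpha<1$.

**Corollary 1** *For all $\varepsilon,\Lambda>0$ there is a constant $C$ with the following property. Suppose $n\le\Lambda m$ and the items can be packed in $B$ with $F$ fragmentations. Given spare capacity $s\ge C/m$, a packing with at most $(m+F)/2+\varepsilon m$ fragmentations can be found in expected polynomial time.*

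*Proof* Maximize $K(y)$ over the fractional packings with $W(y)\le S$ whose patterns have at most $(1+\Lambda)/\varepsilon$ entries. This linear program has polynomial size. The assumed packing has at least $m-F$ chains, with total waste $S$, and at most $\varepsilon m$ of them have too many entries. So the optimum is at least $m-F-\varepsilon m$. Apply the claim in the proof of Theorem 3 and rescale $\varepsilon$. □

## 5 Conclusions

With spare capacity $m^{-\alpha}$, attaining a solution of the chain formulation takes $(m+F)/2$ fragmentations in the worst case, up to $\varepsilon m$. This holds over all instances for $0<\alpha<1/70$, and over instances with linearly many items for $0<\alpha<1$. Equivalently, half of the $m-F$ chains promised by the MP can be kept, and in general no more. A stronger formulation solvable in polynomial time cannot improve this constant unless P = NP.

Two questions remain open. We have not optimized the exponent $1/70$, and we do not know whether the whole range $\alpha<1$ holds for arbitrarily many items. We also do not know how the worst case for $F=0$ grows from $m/2$ towards $m$ as the spare capacity falls below $1/m$.
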